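# SHARP LIMITS OF THE QUASI INTERIOR CONDITION FOR CONVEX PROGRAMS ON ORDER INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program with a continuous convex objective on an order interval $[0,u]$ satisfies the quasi interior Slater condition as soon as $u$ is a quasi interior point of the ordering cone. In Banach lattices this gives strong duality. We determine how far this extends for two classes of cones, with $1\le p<\infty$. In an infinite-dimensional space $L^p(T;\mathbb R^n)$, ordered pointwise by a proper cone $K$, the condition suffices if and only if $K$ is polyhedral. Otherwise, for linear objectives, one may require dual integrability of the objective weighted by the $\theta$th power of the condition number of $u$. We prove that $\theta\ge d/(1+d)$ is necessary if the union of the faces of $K$ of codimension at least two has upper box dimension $n-2+d$ with $d>0$. This bound is attained for all $n\ge3$ and $d\in(0,1]$. In the $L^p$ space of a semifinite von Neumann algebra, a quasi interior point $u$ gives strong duality for all objectives if and only if it is comparable to a central element, and we compute the worst-case norm of the sum of the two multipliers exactly. In infinite-dimensional Schatten classes no such $u$ exists.

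**Key words.** convex programming, Fenchel duality, quasi interior, order interval, box dimension, semidefinite cone

**AMS subject classifications.** 90C25, 90C46, 46B40, 52A20, 46L52

## 1. Introduction.

The quasi-relative interior of Borwein and Lewis [3] allows one to state Slater conditions for cones without interior points. Boţ, Csetnek, and Wanka [5] proved strong Fenchel duality under such a condition, together with a separation hypothesis that involves the optimal value of the primal problem. They showed that the quasi interior of the domains alone does not guarantee duality. Under their other assumptions the separation hypothesis is in fact equivalent to strong duality [4, Propositions 9 and 11]; see also [16]. To improve these results one must therefore find classes of problems in which that hypothesis can be deleted, or replaced by a condition on the data.

A candidate is suggested by Example 3.13 of [5], which illustrates the gain over the classical interior-point conditions. Its feasible set is an order interval of $\ell^2$. As we recall in Remark 2.3, the separation hypothesis holds there for every continuous convex objective, because $\ell^2$ is a lattice. We ask which other cones can take the place of $\ell^2_+$, and what is lost for those that cannot.

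For pointwise constraints in $L^p(T;\mathbb R^n)$ given by a proper cone $K$, we show that the hypothesis can always be deleted exactly when $K$ is polyhedral (Theorem 3.4). For general $K$ we give a lower bound on the loss of integrability of the multipliers in terms of a fractal dimension of the boundary of $K$ (Theorem 3.5). Cones built on Cantor sets show that the bound is sharp (Theorem 3.6). For positive operators in a semifinite von Neumann algebra we characterize the individual upper bounds $u$ for which the hypothesis can be deleted, with the best constant (Theorem 4.3). Such a bound can exist only if the algebra is finite. In the Hilbert–Schmidt analogue of Example 3.13 of [5], strong duality fails for a residual set of linear objectives, whichever quasi interior upper bound is chosen (Corollary 4.5).

Let us mention the closest earlier work. The duality theorems of [6] use quasi-regularity, which already fails for $\ell^2_+$. Wachsmuth [13] obtains multipliers from a Slater condition without interior points, for scalar pointwise bounds and finitely many further constraints. In mathematical economics, supporting prices for nonlattice orders are studied through Riesz–Kantorovich functionals [1], and they can fail to exist for a three-dimensional circular cone [2]. Theorem 3.4 is related to the Lipschitzian characterization of polyhedra by Walkup and Wets [14], which uses all families of parallel sections, while we use only order intervals. The absence of suprema of self-adjoint operators goes back to Kadison [9], and the maximal lower bounds of two matrices are described in [11]. To our knowledge, the dimension bound, its sharpness, and the classification and constant in section 4 are new.

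Section 2 reduces the question to linear objectives. Section 3 treats pointwise cones and section 4 treats cones of operators.

## 2. Preliminary notions and results.

Let $X$ be a real Banach space and $C\subseteq X$ a closed convex cone with dual cone $C^*$. We assume that the *order intervals* $[0,u]=C\cap(u-C)$, $u\in C$, are bounded. The *quasi interior* of $C$ is
$$\operatorname{qi}C=\{u\in C:\operatorname{cl}\operatorname{cone}(C-u)=X\}.$$
By [5, Proposition 2.4], a point $u\in C$ lies in $\operatorname{qi}C$ if and only if $\langle\lambda,u\rangle>0$ for all $\lambda\in C^*\setminus\{0\}$.

For $u\in\operatorname{qi}C$ and continuous convex functions $\varphi,\psi:X\to\mathbb R$, put $f=\varphi+\delta_{u-C}$ and $g=\psi+\delta_C$, where $\delta$ denotes the indicator function. Consider the problems
$$(P_F)\ \ \inf_{x\in X}\{f(x)+g(x)\},\qquad (D_F)\ \ \sup_{x^*\in X^*}\{-f^*(-x^*)-g^*(x^*)\}.$$
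The optimal value $v(P_F)$ is finite. *Strong duality* means that $v(P_F)=v(D_F)$ and that $(D_F)$ has a solution.

We have $u/2\in\operatorname{dom}f\cap\operatorname{qi}\operatorname{dom}g$, and $C-C$ is dense. Thus the first two hypotheses of [5, Theorem 3.10] are fulfilled. The following definition expresses that the third one, the separation hypothesis, is superfluous.

**Definition 2.1.** *A point $u\in\operatorname{qi}C$ is* regular *if strong duality holds for all continuous convex $\varphi,\psi:X\to\mathbb R$.*

For $u\in C$ and $c\in X^*$ let
$$V(u,c)=\sup_{x\in[0,u]}\langle c,x\rangle,\qquad \Lambda(u,c)=\{\lambda\in C^*\cap(c+C^*):\langle\lambda,u\rangle=V(u,c)\}.$$
We call the elements of $\Lambda(u,c)$ *multipliers*. Here $\lambda$ belongs to the constraint $x\le u$, and $\mu:=\lambda-c$ belongs to the constraint $x\ge0$.

The function $V(\cdot,c)$ is concave and positively homogeneous. For $\lambda\in C^*\cap(c+C^*)$ and $x\in[0,u]$ we have $\langle c,x\rangle\le\langle\lambda,x\rangle\le\langle\lambda,u\rangle$. Hence every $\lambda\in\Lambda(u,c)$ satisfies
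$$V(u',c)\le V(u,c)+\langle\lambda,u'-u\rangle\quad\forall u'\in C.\tag{1}$$
If $x$ attains $V(u,c)$, then also
$$\langle\mu,x\rangle=0=\langle\lambda,u-x\rangle.\tag{2}$$

**Lemma 2.2.** *Let $u\in\operatorname{qi}C$. Strong duality holds for $\varphi=-c$, $\psi=0$ if and only if $\Lambda(u,c)\ne\emptyset$. The point $u$ is regular if and only if this is the case for every $c\in X^*$.*

*Proof.* For $\varphi=-c$ and $\psi=0$ we have $v(P_F)=-V(u,c)$. The substitution $\lambda=c-x^*$ turns $(D_F)$ into the maximization of $-\langle\lambda,u\rangle$ over $C^*\cap(c+C^*)$. This proves the first assertion and the necessity in the second.

Suppose that multipliers exist for all $c$, and let $\varphi,\psi$ be given. The classical formula for the conjugate of a sum [15, Theorem 2.8.7] provides $a,b,c\in X^*$ with $a+b+c=0$ and
$$-v(P_F)=\varphi^*(a)+\psi^*(b)+V(u,c).$$
Take $\lambda\in\Lambda(u,c)$ and put $x^*=b-\mu$, so that $-x^*=a+\lambda$. Then $f^*(-x^*)\le\varphi^*(a)+\langle\lambda,u\rangle$ and $g^*(x^*)\le\psi^*(b)$. Thus $-f^*(-x^*)-g^*(x^*)\ge v(P_F)$, and weak duality finishes the proof. ∎

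*Remark* 2.3. In a Banach lattice the Riesz–Kantorovich formula says that $c^+\in\Lambda(u,c)$. Hence every quasi interior point is regular. This covers [5, Example 3.13], where $X=\ell^2$, $u=(1/j)_{j\ge1}$, $\varphi$ is the norm, and $\psi$ is linear.

Throughout the paper, $1\le p<\infty$ and $1/p+1/q=1$.

## 3. Pointwise cone constraints.

Let $K\subseteq\mathbb R^n$ be a *proper* cone, that is, a closed, convex, and pointed cone with nonempty interior. We assume $n\ge3$, since in lower dimensions $K$ is a lattice cone. The Euclidean norm is denoted by $|\cdot|$. Since $K$ is pointed, there is $N$ such that $|x|\le N|u|$ whenever $x\in K\cap(u-K)$.

For $u\in\operatorname{int}K$ the classical Slater condition provides multipliers for the problem in $\mathbb R^n$. We define the *condition number* and the *worst-case multiplier norm* by
$$\kappa(u)=\frac{|u|}{\operatorname{dist}(u,\partial K)}\ge1,\qquad L(u)=\sup_{|c|=1}\ \min_{\lambda\in\Lambda(u,c)}|\lambda|.$$
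Both are invariant under positive scaling of $u$. Every multiplier satisfies $|\lambda|\operatorname{dist}(u,\partial K)\le\langle\lambda,u\rangle\le N|u||c|$, so
$$L(u)\le N\kappa(u).\tag{3}$$

Let $(T,m)$ be a $\sigma$-finite measure space such that $X=L^p(T;\mathbb R^n)$ is infinite-dimensional, and let $C=\{x\in X:x(t)\in K\text{ a.e.}\}$. Then
$$C^*=\{\lambda\in L^q:\lambda(t)\in K^*\text{ a.e.}\},\qquad\operatorname{qi}C=\{u\in X:u(t)\in\operatorname{int}K\text{ a.e.}\}.$$
The second formula follows from the dual description of $\operatorname{qi}C$. For its inclusion "$\subseteq$", choose unit normals measurably on a set of finite positive measure on which $u(t)\in\partial K$.

**Definition 3.1.** *An exponent $\theta\ge0$ is* sufficient *for $K$ if $\Lambda(u,c)\neq\emptyset$ for all $u\in\operatorname{qi}C$ and all $c\in X^*$ such that $\kappa(u(\cdot))^\theta c(\cdot)\in L^q(T;\mathbb R^n)$.*

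By Lemma 2.2, the exponent $0$ is sufficient exactly when every quasi interior point is regular. Positive exponents give quantitative versions of the Slater condition that can be checked on the data.

**Proposition 3.2.** *An exponent $\theta$ is sufficient for $K$ if and only if there is $M$ such that $L\le M\kappa^\theta$ on $\operatorname{int}K$. In particular, sufficiency does not depend on $p$ or $T$, and $\theta=1$ is always sufficient.*

*Proof.* Suppose that $L\le M\kappa^\theta$. The function $V$ is continuous on $\operatorname{int}K\times\mathbb R^n$. Hence the maximizers for $V(u,c)$, and the multipliers of norm at most $M\kappa(u)^\theta|c|$, define set-valued maps with nonempty values and closed graphs over this set. They have Borel selections by the Kuratowski–Ryll-Nardzewski theorem.

Given functions $u,c$ as in Definition 3.1, apply these selections to $(u(t),c(t))$. We obtain $x\in[0,u]$ and $\lambda\in C^*\cap(c+C^*)$ with $\langle c,x\rangle=\langle\lambda,u\rangle$. Thus $\lambda\in\Lambda(u,c)$.

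Conversely, suppose that no such $M$ exists. Choose unit vectors $u_j\in\operatorname{int}K$ and $c_j$ such that all elements of $\Lambda(u_j,c_j)$ have norm at least $4^j\kappa(u_j)^\theta$. Take disjoint sets $T_j$ with $0<m(T_j)<\infty$ and define, on $T_j$,
$$u(t)=2^{-j}m(T_j)^{-1/p}u_j,\qquad c(t)=2^{-j}m(T_j)^{-1/q}\kappa(u_j)^{-\theta}c_j.$$
Elsewhere put $c=0$, and let $u$ be $u_1$ times a strictly positive function in $L^p$. Then $u\in\operatorname{qi}C$ and $\kappa(u)^\theta c\in L^q$.

If $\lambda\in\Lambda(u,c)$, then $\langle\lambda(t),u(t)\rangle\ge V(u(t),c(t))$ a.e., while
$$\langle\lambda,u\rangle=V(u,c)\le\int_T V(u(t),c(t))\,dm.$$
So $\lambda(t)\in\Lambda(u(t),c(t))$ a.e. This gives $\|\lambda\|_q\ge2^j$ for all $j$, a contradiction. The last assertion follows from (3). ∎

The next lemma converts a bound on the multipliers into a lower bound on the bending of $\partial K$. For $x\in K$ let $E_x$ be the linear span of the smallest face of $K$ containing $x$. Fix $e$ such that the closed unit ball centered at $e$ lies in $K$. Put $e_0=e/|e|$, and let $\pi$ be the orthogonal projection onto $H=e^\perp$. Then
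$$K=\{w+te_0:w\in H,\ t\ge h(w)\}$$
for a finite sublinear, hence Lipschitz, function $h$ on $H$. We write
$$D(w,v)=h(w+v)+h(w-v)-2h(w).$$

**Lemma 3.3.** *Let $\theta\in[0,1)$ be sufficient for $K$. There are $M_1,r_0>0$ such that, for $x\in K$ and $z\in\mathbb R^n$ with $|x|,|z|\le1$,*
$$\operatorname{dist}(z,E_x)\le M_1\max\{\operatorname{dist}(x+z,K),\operatorname{dist}(x-z,K)\}^{1-\theta},\tag{4}$$
*and, for $x\in\partial K$ and $v\in H$ with $|x|\le1$ and $|v|\le r_0$,*
$$\operatorname{dist}(v,\pi E_x)\le M_1D(\pi x,v)^{1-\theta}.\tag{5}$$

*Proof.* Let $\delta\le1$ be the maximum in (4). Then $x\pm z+\delta e\in K$, and hence $x+z+\delta e\in[0,2x+2\delta e]$.

Let $c$ be a unit vector orthogonal to $E_x$. Since $[0,x]\subseteq E_x$, we have $V(x,c)=0$. The function $\omega(t)=V(x+te,c)$ is nonnegative and concave. It tends to $0$ as $t\downarrow0$, because the maximizers stay bounded and their cluster points lie in $[0,x]$.

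For $0<t\le1$ we have $\kappa(x+te)\le(1+|e|)/t$. By (1) and Proposition 3.2, the right derivative of $\omega$ at $t$ is at most $M|e|(1+|e|)^\theta t^{-\theta}$. Integration gives $\omega(\delta)\le M_2\delta^{1-\theta}$, with $M_2$ independent of $x,z,c$. Therefore
$$\langle c,z\rangle=\langle c,x+z+\delta e\rangle-\delta\langle c,e\rangle\le(2M_2+|e|)\delta^{1-\theta}.$$
Taking the supremum over $c$ proves (4).

For (5), write $x=w+h(w)e_0$ and take
$$z=v+\tfrac12\big(h(w+v)-h(w-v)\big)e_0.$$
Then $|z|\le1$ if $r_0$ is small, and $x\pm z+\frac12D(w,v)e_0\in K$. Since $\operatorname{dist}(v,\pi E_x)\le\operatorname{dist}(z,E_x)$, inequality (5) follows from (4). ∎

**Theorem 3.4.** *Every point of $\operatorname{qi}C$ is regular if and only if $K$ is polyhedral.*

*Proof.* Let $K$ be generated by $k_1,\dots,k_s$. Then
$$K^*\cap(c+K^*)=\{\lambda:\langle\lambda,k_i\rangle\ge\max\{0,\langle c,k_i\rangle\},\ i=1,\dots,s\}.$$
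This polyhedron contains no line, so some multiplier is one of its vertices. A vertex solves $n$ linearly independent equations from the list above. Its norm is therefore at most $M|c|$, with $M$ depending only on the $k_i$. By Proposition 3.2, the exponent $0$ is sufficient.

Conversely, let $0$ be sufficient. The function $h$ is the support function of a compact convex set $Q\subseteq H$. As $K$ is pointed, $h(v)+h(-v)>0$ for $v\ne0$, so $Q$ has interior points in $H$.

Let $x$ be a unit vector on an extreme ray of $K$. Then $w=\pi x\ne0$ and $\pi E_x=\mathbb Rw$. For a unit vector $v\in H\cap w^\perp$, apply (5) to $rv$, divide by $r$, and let $r\downarrow0$. We get
$$h'(w;v)+h'(w;-v)\ge1/M_1.$$
The left-hand side is the width, in the direction $v$, of the face $\partial h(w)$ of $Q$. This face is parallel to $H\cap w^\perp$. By John's theorem it contains an $(n-2)$-dimensional ball of radius $1/(2(n-2)M_1)$. In particular, it is a facet of $Q$ with outer normal $w$.

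Different extreme rays give different normal directions, and hence different facets. The surface area of $Q$ is finite, so $K$ has finitely many extreme rays. ∎

We now measure the loss for other cones. Let
$$\Sigma(K)=\{x\in K:|x|\le1,\ \dim E_x\le n-2\},\qquad d(K)=\overline{\dim}_B\,\Sigma(K)-(n-2).$$
Thus $\Sigma(K)$ consists of the boundary points in the unit ball that lie in the relative interior of no facet. The upper box dimension of a bounded set is $\limsup_{r\downarrow0}\log P(r)/\log(1/r)$, where $P(r)$ is the largest number of disjoint balls of radius $r$ centered in the set.

We always have $d(K)\le1$. Polyhedral cones have $d(K)=0$, and cones without facets have $d(K)=1$.

**Theorem 3.5.** *If $d(K)>0$, then every exponent $\theta$ that is sufficient for $K$ satisfies*
$$\theta\ge\frac{d(K)}{1+d(K)}.$$
*In particular, $\theta\ge1/2$ if $K$ has no facets.*

*Proof.* We may assume that $\theta<1$. Since $h$ is convex, its distributional Laplacian $\nu$ is a nonnegative Radon measure on $H\cong\mathbb R^{n-1}$. We first show that
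$$\nu(B(w,2r))\ge\tfrac18\,\beta\,r^{n-3}D(w,rv)\tag{6}$$
for $w\in H$, $r>0$, and unit vectors $v\in H$. Here $\beta$ is the volume of the unit ball of $H$.

Subtract from $h$ an affine function supporting it at $w$. We obtain a convex function $\tilde h\ge0$ with $\tilde h(w)=0$, and with the same Laplacian and second differences as $h$. Replacing $v$ by $-v$ if necessary, we have $\tilde h(w+rv)\ge D(w,rv)/2$. By the subgradient inequality at $w+rv$, the same lower bound holds on at least one half of the ball $B(w+rv,r)\subseteq B(w,2r)$.

Test $\nu$ against the Lipschitz function $\eta(y)=(4r^2-|y-w|^2)_+$, which is legitimate by mollification. Convexity gives $\langle\nabla\tilde h(y),y-w\rangle\ge\tilde h(y)$ a.e. Hence
$$4r^2\nu(B(w,2r))\ge\int\eta\,d\nu=2\int_{B(w,2r)}\langle\nabla\tilde h(y),y-w\rangle\,dy\ge2\int_{B(w,2r)}\tilde h\,dy\ge\tfrac12\beta r^{n-1}D(w,rv).$$
This is (6).

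Now let $x\in\Sigma(K)$ and $w=\pi x$. As $\dim\pi E_x<\dim H$, there is a unit vector $v\in H$ orthogonal to $\pi E_x$. By (5), $D(w,rv)\ge(r/M_1)^{1/(1-\theta)}$ for $0<r\le r_0$. So (6) yields
$$\nu(B(w,2r))\ge c_1r^{\,n-2+\theta/(1-\theta)},$$
with $c_1>0$ independent of $x$ and $r$.

All these balls lie in one bounded set, which has finite $\nu$-measure. A disjoint family of them therefore has $O(r^{-(n-2+\theta/(1-\theta))})$ members. The restriction of $\pi$ to $\partial K$ is bi-Lipschitz, and so $d(K)\le\theta/(1-\theta)$. This is the assertion. ∎

**Theorem 3.6.** *For every $n\ge3$ and $d\in(0,1]$ there is a proper cone $K\subseteq\mathbb R^n$ with $d(K)=d$ for which $d/(1+d)$ is sufficient.*

*Proof.* Let first $n=3$, and put $\rho=2^{-1/d}$. Let $\Gamma\subseteq[0,1]$ be the symmetric Cantor set whose $k$th generation consists of $2^k$ intervals of length $\rho^k$. For $d=1$ this is $[0,1]$ itself. Let $F$ be the distribution function of the measure that gives each of these intervals the mass $2^{-k}$. Put
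$$\Phi(t)=\int_0^tF,\qquad B=\{(t,s):0\le t\le1,\ \Phi(t)\le s\le1\},\qquad K=\operatorname{cone}(B\times\{1\}).$$
The boundary of $B$ consists of the graph of $\Phi$ and three segments. At each of the four corners the normal turns by at least $\pi/4$. (In this proof $\pi$ is the number.)

We need the following estimate. If $t<t'$ and $F(t')-F(t)<2^{-k}$, then
$$\text{the chord of }\Phi\text{ over }[t,t']\text{ lies at most }4\cdot2^{-k(1+1/d)}\text{ above the graph.}\tag{7}$$
Indeed, $[t,t']$ contains no interval of generation $k$. Hence it meets at most two such intervals and at most one gap between them. So $F$ takes a value $F_0$ on $[t,t']$ such that $F=F_0$ there outside a set of length at most $2\rho^k$. Moreover, $|F-F_0|\le2^{-k}$ on $[t,t']$. Thus $\Phi$ differs from an affine function by at most $2\rho^k2^{-k}$ on this interval, which gives (7).

Let $u\in\operatorname{int}K$, $|c|=1$, and $\lambda\in\Lambda(u,c)$ with $|\lambda|>44$. Then $\mu=\lambda-c\ne0$. Let $x$ attain $V(u,c)$. By (2), neither $x$ nor $u-x$ equals the interior point $u$, so both are nonzero. Write
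$$x=s(a,1),\qquad u-x=s'(b,1),\qquad s,s'>0,\quad a,b\in B.$$

By (2), the first two coordinates of $\mu/|\mu|$ and of $\lambda/|\lambda|$ form inner normals to $B$ at $a$ and $b$, respectively. These normals have length at least $1/\sqrt3$, because $|a|^2,|b|^2\le2$. We use twice the inequality
$$\left|\frac y{|y|}-\frac{y'}{|y'|}\right|\le\frac{2|y-y'|}{|y|}.$$
It shows that the corresponding unit normals are at distance at most $4\sqrt3/|\lambda|\le7/|\lambda|$. The angle between them is therefore at most $11/|\lambda|<\pi/4$.

Consequently, $a$ and $b$ lie on the same one of the four closed boundary arcs. Since $u\in\operatorname{int}K$, the segment $[a,b]$ is not contained in $\partial B$. So $a$ and $b$ are distinct points of the graph, with abscissas $t<t'$ in some order. The angle between their normals is at least
$$\arctan F(t')-\arctan F(t)\ge\tfrac12(F(t')-F(t)).$$
Hence $F(t')-F(t)\le22/|\lambda|$.

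Choose $k\ge1$ with $2^{-k-1}\le22/|\lambda|<2^{-k}$. We have $u=(s+s')(y,1)$ for some $y\in[a,b]$, and (7) gives
$$\frac1{\kappa(u)}\le\operatorname{dist}(y,\partial B)\le4\Big(\frac{44}{|\lambda|}\Big)^{1+1/d}.$$
Thus $|\lambda|\le88\,\kappa(u)^{d/(1+d)}$, and this also holds when $|\lambda|\le44$. By Proposition 3.2, $d/(1+d)$ is sufficient.

For general $n$ use $K_n=K\times\mathbb R_+^{n-3}$. The problem splits into its two factors, so $L(u,u')\le\max\{L(u),1\}$, while $\kappa(u,u')\ge\kappa(u)$. Hence $d/(1+d)$ is sufficient for $K_n$.

The points $(t,\Phi(t))$ with $t\in\Gamma$ are extreme in $B$. Therefore $\Sigma(K_n)$ contains a bi-Lipschitz copy of $\Gamma\times[0,1]^{n-2}$, and $d(K_n)\ge d$. Theorem 3.5 gives the opposite inequality. ∎

For an individual cone the loss can be larger than the bound in Theorem 3.5. It can even reach the bound (3).

*Example* 3.7. Let $K=\operatorname{cl}\{x\in\mathbb R^3:x_2>0,\ x_2\exp(x_1/x_2)\le x_3\}$ be the exponential cone. For small $t>0$ put
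$$x=\tfrac12\big(-1,\,t,\,t\exp(-1/t)\big),\qquad z=\tfrac12(0,t,0).$$
The function $t\exp(-1/t)$ is strictly convex for $t>0$, so $E_x=\mathbb Rx$ and $\operatorname{dist}(z,E_x)\ge t/4$. On the other hand, $x-z\in K$ and $\operatorname{dist}(x+z,K)\le t\exp(-1/(2t))$. Thus (4) fails for every $\theta<1$. The sufficient exponents are exactly those with $\theta\ge1$.

## 4. Cones of positive operators.

Let $\mathcal M$ be a nonzero von Neumann algebra with a normal faithful semifinite trace $\tau$. We refer to [7], [12] for the standard facts used below. Let $X$ be the self-adjoint part of $L^p(\mathcal M,\tau)$ and $C$ its positive cone. Under the pairing $\tau(cx)$, the space $X^*$ is the self-adjoint part of $L^q(\mathcal M,\tau)$, and $C^*$ is its positive cone. This setting includes the scalar and matrix-valued $L^p$ spaces and the Schatten classes.

For positive $\lambda$ and $u$, the equality $\tau(\lambda u)=0$ means that their supports are orthogonal. Hence $\operatorname{qi}C$ consists of the $u\in C$ with support $1$.

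**Definition 4.1.** *The* central condition number *$k(u)\in[1,\infty]$ of $u\in\operatorname{qi}C$ is the infimum of all $k$ for which there are countably many orthogonal central projections $p_j$ with sum $1$, and numbers $s_j>0$, such that*
$$s_jp_j\le up_j\le ks_jp_j\quad\forall j.\tag{8}$$

If $\mathcal M$ is commutative, then $k(u)=1$. If $\mathcal M$ is a factor, then $k(u)=\|u\|_\infty\|u^{-1}\|_\infty$. Note that (8) implies $\tau(p_j)<\infty$, because $u\in L^p$.

The next lemma is the usual argument for discriminating between two quantum states (cf. [8]).

**Lemma 4.2.** *For $u\in\operatorname{qi}C$ and $c\in X^*$ there is at most one multiplier $\lambda$. If it exists, then $G=\lambda+\mu$ satisfies*
$$u^{1/2}Gu^{1/2}=|u^{1/2}cu^{1/2}|.\tag{9}$$

*Proof.* Put $B=u^{1/2}cu^{1/2}\in L^1$, and let $P$ be the support of $B_+$. The elements of $[0,u]$ are the operators $u^{1/2}yu^{1/2}$ with $y\in\mathcal M$, $0\le y\le1$. Hence $V(u,c)=\tau(B_+)$.

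If $\lambda$ is a multiplier, then $A=u^{1/2}\lambda u^{1/2}$ satisfies $A\ge0$, $A\ge B$, and
$$\tau((A-B)P)+\tau(A(1-P))=\tau(A)-\tau(B_+)=0.$$
Both terms on the left are nonnegative. So $(A-B)P=0$ and $A(1-P)=0$, that is, $A=B_+$. This determines $\lambda$, since $u^{1/2}$ has support $1$. Finally, $u^{1/2}Gu^{1/2}=2B_+-B=|B|$. ∎

For $k\ge1$ define
$$m_q(k)=\Big(\frac{k^{q/2}+k^{-q/2}}2\Big)^{1/q}\quad(q<\infty),\qquad m_\infty(k)=\sqrt k.$$
These functions are continuous and increasing.

**Theorem 4.3.** *A point $u\in\operatorname{qi}C$ is regular if and only if $k(u)<\infty$. In this case*
$$\sup_{\|c\|_q=1}\|\lambda+\mu\|_q=m_q(k(u)),\tag{10}$$
*where $\lambda$ is the multiplier for $(u,c)$ and $\mu=\lambda-c$.*

*Proof.* *Step 1: existence.* Suppose that (8) holds. Put $z=\sum s_jp_j$ and $a=\sum s_j^{-1}up_j$. Then $z\in C$ is central, $1\le a\le k$, and $u=za$.

Given $c\in X^*$, let $b=a^{1/2}ca^{1/2}$ and let $P$ be the support of $b_+$. Define
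$$\lambda=a^{-1/2}b_+a^{-1/2},\qquad\mu=a^{-1/2}b_-a^{-1/2},\qquad x=za^{1/2}Pa^{1/2}.$$
Then $\lambda,\mu\in C^*$, $\lambda-\mu=c$, and $x\in[0,u]$. Also $\tau(cx)=\tau(zb_+)=\tau(\lambda u)$. Hence $\lambda$ is a multiplier, and $u$ is regular by Lemma 2.2.

*Step 2: the upper bound.* With the notation of Step 1,
$$G=\lambda+\mu=cS,\qquad\text{where }S=a^{1/2}(2P-1)a^{-1/2}.$$
We have $S^2=1$ and $\|S\|_\infty\le\sqrt k$. This gives $\|G\|_q\le m_q(k)\|c\|_q$ for $q=\infty$.

Let $q<\infty$, and let $S=W|S|$ be the polar decomposition. From $S=S^{-1}$ and the uniqueness of this decomposition we get $W=W^*=W^{-1}$ and $W|S|W=|S|^{-1}$. Thus $R=|S|^{1/2}$ satisfies $WRW=R^{-1}$ and $S=R^{-1}WR$. Put
$$Z=R^{-1}cR^{-1},\qquad Y=R^{-1}GR^{-1}\ge0.$$
The identity $G=cS$ becomes $Y=ZW$. As $Y$ and $Z$ are self-adjoint, both commute with $W$, and $\|Y\|_q=\|Z\|_q$.

We have $RZR=c$ and $R^{-1}ZR^{-1}=WcW$. So the bounded analytic $L^q$-valued function $\zeta\mapsto R^\zeta ZR^\zeta$ on the strip $|\operatorname{Re}\zeta|\le1$ has norm $\|c\|_q$ on both boundary lines. The three lines theorem gives $\|Y\|_q=\|Z\|_q\le\|c\|_q$.

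The Araki–Lieb–Thirring inequality [10] states that $\tau((RYR)^q)\le\tau(R^qY^qR^q)$ for positive $R,Y$ and $q\ge1$. We apply it in each summand $\mathcal Mp_j$, where the trace is finite, and add up. Conjugation by $W$ fixes $Y$ and inverts $|S|$. Therefore
$$\|G\|_q^q\le\tau(|S|^qY^q)=\tfrac12\tau\big((|S|^q+|S|^{-q})Y^q\big)\le m_q(k)^q\|c\|_q^q,$$
where we used $k^{-1/2}\le|S|\le k^{1/2}$. The multiplier is unique, so we may let $k$ decrease to $k(u)$. This proves "$\le$" in (10).

*Step 3: reduction to discrete spectrum.* Let now $u\in\operatorname{qi}C$ be arbitrary, and fix $\gamma>1$. For $j\in\mathbb Z$ let $e_j$ be the spectral projection of $u$ for $(\gamma^{j-1},\gamma^j]$. These projections have finite trace and sum $1$. Put $u'=\sum\gamma^je_j$.

We have $u'=a^{1/2}ua^{1/2}$, where $a$ is now a function of $u$ with $1\le a\le\gamma$. Congruence by $a^{1/2}$ maps $[0,u]$ onto $[0,u']$, and so
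$$\Lambda(u,a^{1/2}ca^{1/2})=a^{1/2}\Lambda(u',c)a^{1/2}.$$
Hence $u$ is regular if and only if $u'$ is. In that case the supremum in (10) for $u$ is at least $\gamma^{-1}$ times the one for $u'$. Also $k(u)\le\gamma k(u')$.

Define
$$r=\sup\{\gamma^{|i-j|}:e_j\mathcal Me_i\ne\{0\}\}.$$
We claim that $k(u')\le r$. Suppose that $r<\infty$. Write $z(e)$ for the central support of a projection $e$, and recall that $e\mathcal Me'=\{0\}$ if and only if $z(e)z(e')=0$.

The projections $z_i=\sup_{l\le i}z(e_l)$ satisfy $z_ie_j=e_j$ for $j\le i$, and $z_ie_j=0$ for $\gamma^j>r\gamma^i$. So they increase from $0$ to $1$. The central projections $p_i=z_i-z_{i-1}$ have sum $1$ and satisfy $\gamma^ip_i\le u'p_i\le r\gamma^ip_i$. This proves the claim, and hence
$$k(u)\le\gamma r.\tag{11}$$

*Step 4: the lower bound.* Let $e_j\mathcal Me_i\ne\{0\}$ with $i<j$. Polar decomposition gives a partial isometry $v\ne0$ with $f=v^*v\le e_i$ and $g=vv^*\le e_j$. Put $s=\gamma^i$, $t=\gamma^j$, and $c=v+v^*$. Then
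$$|c|=f+g,\qquad|u'^{1/2}cu'^{1/2}|=\sqrt{st}\,(f+g).$$
If $u'$ is regular, then (9) gives
$$G=\sqrt{t/s}\,f+\sqrt{s/t}\,g.$$
Since $\tau(f)=\tau(g)$, we obtain $\|G\|_q=m_q(t/s)\|c\|_q$. For positive $c$ we have $G=c$, which gives the ratio $m_q(1)=1$.

So, if $k(u)<\infty$, then by (11) the supremum in (10) is at least $\gamma^{-1}m_q(\max\{1,k(u)/\gamma\})$. Letting $\gamma\downarrow1$ completes the proof of (10).

*Step 5: nonexistence.* Let $k(u)=\infty$, so that $r=\infty$. We first find partial isometries $v_l$ as in Step 4 such that $t_l/s_l\to\infty$ and all the projections $f_1,g_1,f_2,g_2,\dots$ are mutually orthogonal.

Choose pairs $(i_l,j_l)$ with $e_{j_l}\mathcal Me_{i_l}\ne\{0\}$ and $|i_l-j_l|\to\infty$. After passing to a subsequence and exchanging the two indices if necessary, $|i_l|\to\infty$, and either $|j_l|\to\infty$ or $j_l=j$ is constant. In the first case a further subsequence consists of disjoint pairs, which suffices.

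In the second case consider the nonzero central projections $z(e_{i_l})z(e_j)$. By Ramsey's theorem, along a subsequence they are either pairwise orthogonal or pairwise nonorthogonal. If they are orthogonal, the corresponding $v_l$ lie in orthogonal central summands, which suffices. Otherwise $e_{i_l}\mathcal Me_{i_{l'}}\ne\{0\}$ for all $l,l'$, and we choose among the $i_l$ disjoint pairs whose differences tend to infinity.

We may assume that $t_l/s_l\ge16^l$. Put
$$c=\sum_l\alpha_l(v_l+v_l^*)\in X^*,\qquad\alpha_l=2^{-l}/\|f_l+g_l\|_q.$$
Then $|u'^{1/2}cu'^{1/2}|=\sum_l\alpha_l\sqrt{s_lt_l}\,(f_l+g_l)$. If a multiplier for $(u',c)$ existed, (9) would give $f_lGf_l=\alpha_l\sqrt{t_l/s_l}\,f_l$. Hence $\|G\|_q\ge2^{l-1/q}$ for every $l$, which is impossible. So neither $u'$ nor $u$ is regular. ∎

**Corollary 4.4.** *Suppose that $\operatorname{qi}C\ne\emptyset$.*

(a) *Some point of $\operatorname{qi}C$ is regular if and only if $\mathcal M$ is a finite von Neumann algebra.*

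(b) *Every point of $\operatorname{qi}C$ is regular if and only if $\mathcal M$ is the direct sum of a commutative algebra and a finite-dimensional one, either of which may be zero.*

*Proof.* (a) If (8) holds, then $\mathcal M$ is a direct sum of algebras with finite faithful traces. Hence it is finite.

Conversely, let $\mathcal M$ be finite. Below any nonzero central projection take a projection $e\ne0$ of finite trace. By Dixmier's approximation theorem, its center-valued trace is a norm limit of convex combinations of unitary conjugates of $e$. This nonzero positive central element has finite trace, by lower semicontinuity of $\tau$. Passing to a spectral projection, we see that every nonzero central projection dominates a nonzero central projection of finite trace.

So $1$ is a sum of orthogonal central projections $p_j$ of finite trace. There are only countably many, because $\tau(u^p\,\cdot)$ is a faithful normal positive functional for $u\in\operatorname{qi}C$. For sufficiently small $s_j>0$, the point $\sum s_jp_j$ lies in $\operatorname{qi}C$ and is regular.

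(b) For an algebra of the stated form, $k(u)$ is always finite. Otherwise, remove the largest commutative central summand. The remaining algebra is infinite-dimensional. It has either infinitely many orthogonal noncommutative central summands or an infinite-dimensional factor as a summand.

In both cases there are mutually orthogonal nonzero projections $f_1,g_1,f_2,g_2,\dots$ of finite trace, with $f_l$ equivalent to $g_l$. Let $e=1-\sum(f_l+g_l)$ and $u_0\in\operatorname{qi}C$. For sufficiently small $s_l>0$,
$$u=eu_0e+\sum_ls_l(f_l+l\,g_l)\in\operatorname{qi}C.$$
A central projection that does not annihilate $f_l$ does not annihilate $g_l$. Hence (8) would force $k\ge l$ for all $l$, and $u$ is not regular. ∎

**Corollary 4.5.** *Let $X$ be the self-adjoint part of the Schatten $p$-class on $\ell^2$. Then no $u\in\operatorname{qi}C$ is regular. If $1<p<\infty$, then for each $u\in\operatorname{qi}C$ the linear objectives with strong duality form a meager subset of $X^*$.*

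*Proof.* The algebra of all bounded operators on $\ell^2$ is not finite, which gives the first assertion.

Let $1<p<\infty$, and let $A_j$ be the set of all $c$ having a multiplier with $\|\lambda+\mu\|_q\le j$. This set is closed, by weak compactness of balls in $X^*$ and continuity of $V(u,\cdot)$.

The operators $c_0$ supported on finitely many vectors of an eigenbasis of $u$ are dense in $X^*$. Given such a $c_0$ and $\varepsilon>0$, choose two other vectors of this basis, with eigenvalues $s<t$ such that $\varepsilon\sqrt{t/s}>j$. This is possible because the eigenvalues tend to $0$. Let $v$ be the rank-one partial isometry that maps the first vector to the second, and let $f=v^*v$.

If $c=c_0+\varepsilon(v+v^*)$ has a multiplier, then (9) gives $fGf=\varepsilon\sqrt{t/s}\,f$. So $c\notin A_j$. Thus every $A_j$ is nowhere dense, and Lemma 2.2 concludes the proof. ∎

The last result links the two sections. It shows that semidefinite cones lose as little as any cone without facets can.

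**Corollary 4.6.** *Let $K$ be the cone of real symmetric, or of Hermitian, positive semidefinite matrices of a fixed order at least two. Then $\theta$ is sufficient for $K$ if and only if $\theta\ge1/2$.*

*Proof.* These cones have no facets, so necessity follows from Theorem 3.5. For sufficiency apply Theorem 4.3 to a full matrix algebra with $p=2$. Here $k(u)$ is the ratio of the extreme eigenvalues of $u$, and it is at most $\kappa(u)$. Since $0\le\lambda\le\lambda+\mu$, we get $L(u)\le\kappa(u)^{1/2}$. For real data, the matrices $x$ and $\lambda$ of Step 1 are real. Proposition 3.2 now applies. ∎

*Remark* 4.7. The upper bound of [5, Example 3.13] is regular in $\ell^2$. By Corollary 4.5, the same sequence $(1/j)_{j\ge1}$, read as a diagonal Hilbert–Schmidt operator, is not regular. In both cases the space is a Hilbert space, the cone is self-dual, and the conditions on the domains in [5, Theorem 3.10] hold. Our classifications concern the two families treated above. We make no such claim for arbitrary ordered Banach spaces or for algebras of type III.

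## REFERENCES

[1] C. D. Aliprantis, M. Florenzano, and R. Tourky, *Linear and non-linear price decentralization*, J. Econom. Theory, 121 (2005), pp. 51–74.

[2] C. D. Aliprantis, P. K. Monteiro, and R. Tourky, *Non-marketed options, non-existence of equilibria, and non-linear prices*, J. Econom. Theory, 114 (2004), pp. 345–357.

[3] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, part I: Quasi relative interiors and duality theory*, Math. Program., 57 (1992), pp. 15–48.

[4] R. I. Boţ and E. R. Csetnek, *Regularity conditions via generalized interiority notions in convex optimization: New achievements and their relation to some classical statements*, Optimization, 61 (2012), pp. 35–65; statements numbered as in arXiv:0906.0453.

[5] R. I. Boţ, E. R. Csetnek, and G. Wanka, *Regularity conditions via quasi-relative interior in convex programming*, SIAM J. Optim., 19 (2008), pp. 217–233.

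[6] D. V. Cuong, B. S. Mordukhovich, N. M. Nam, and G. Sandine, *Fenchel–Rockafellar theorem in infinite dimensions via generalized relative interiors*, arXiv:2104.13510, 2021.

[7] T. Fack and H. Kosaki, *Generalized s-numbers of τ-measurable operators*, Pacific J. Math., 123 (1986), pp. 269–300.

[8] C. W. Helstrom, *Quantum Detection and Estimation Theory*, Academic Press, New York, 1976.

[9] R. V. Kadison, *Order properties of bounded self-adjoint operators*, Proc. Amer. Math. Soc., 2 (1951), pp. 505–510.

[10] H. Kosaki, *An inequality of Araki–Lieb–Thirring (von Neumann algebra case)*, Proc. Amer. Math. Soc., 114 (1992), pp. 477–481.

[11] N. Stott, *Maximal lower bounds in the Löwner order*, preprint, 2016.

[12] M. Takesaki, *Theory of Operator Algebras I, II*, Springer, Berlin, 1979, 2003.

[13] G. Wachsmuth, *Slater conditions without interior points for programs in Lebesgue spaces with pointwise bounds and finitely many constraints*, preprint, 2022.

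[14] D. W. Walkup and R. J.-B. Wets, *A Lipschitzian characterization of convex polyhedra*, Proc. Amer. Math. Soc., 23 (1969), pp. 167–173.

[15] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.

[16] C. Zălinescu, *On the use of the quasi-relative interior in optimization*, Optimization, 64 (2015), pp. 1795–1823.
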